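\documentclass[10pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hcal}{\mathcal{H}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\dih}{dih}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Sharp bounds for sphere packings confined by walls]{Sharp bounds for sphere packings\\ confined by walls}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper we prove a sharp version of the Kepler bound for packings of unit balls between two parallel plates in $\R^3$. It shows, for every $k$, that a stack of $k$ hexagonal layers is a densest packing between two plates that it fits exactly, and that these stacks are the only periodic packings of this density. We use the same method to bound the number of unit balls in large dilates of any convex body, with the best possible universal constant in front of the surface area. In particular, a ball of radius $R$ holds at most $\pi R^3/\sqrt{18}-\pi(1/\sqrt2-1/\sqrt3)R^2+O(R^{5/3})$ unit balls. We rely on the formally verified local inequalities from Hales's proof of the Kepler conjecture, and we need no further computer calculations.
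\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask how much space a packing of equal balls has to waste next to a wall. Few sharp bounds are known for packing problems with a boundary. One of them concerns codes with minimal angle $\pi/3$ on the hemisphere in $\R^8$. Bachoc and Vallentin \cite{BV} showed that such a code has at most $183$ points, and Dostert, de Laat, and Moustrou \cite{DLM} used an exact semidefinite programming bound to show that the optimal code is unique. The number $183=(240+126)/2$ is the mean of the sizes of the optimal code on the whole sphere and of the best known code on the equator. The paper \cite{DLM} also gives sharp bounds for packings of a few spheres in a larger sphere. Here we prove a Euclidean counterpart of the hemisphere theorem in dimension three, in which the bound is the mean of the Kepler bound in space and the Thue bound on the wall. We then apply the method to many spheres in a larger sphere.

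In the plane the effect of a wall is well understood. The inequalities of Groemer \cite{Groemer} and Oler \cite{Oler} bound the size of a circle packing in a convex region in terms of area and perimeter, with optimal constants. They imply that $k$ rows of the hexagonal packing are optimal in a strip that they fit exactly; see \cite{Furedi} for this problem and for other widths.

The corresponding problem in space asks for a densest packing of unit balls between two parallel plates at distance $H$. Moln\'ar \cite{Molnar} solved it for $H\le 2+\sqrt2$. Wider slabs have been studied numerically and in experiments on confined colloids, where one finds a long sequence of buckled, square, rhombic, prismatic, and hexagonal structures \cite{SL,Oguz}. To our knowledge, none of these has been proved optimal for any $H>2+\sqrt2$. By reflecting in the plates and using Hales's theorem \cite{Hales05} one sees that the balls fill at most a fraction $\pi/\sqrt{18}$ of the slab, but this does not detect the walls at all. For a ball of radius $r$, the proof of the Kepler conjecture bounds the number of centers by $\pi r^3/\sqrt{18}+cr^2$ \cite{DSP,Flyspeck}, and Scharf \cite{Scharf} extracted from it an explicit, very large, constant for the error term.

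\medskip

Let $d=\sqrt{8/3}$ be the distance between consecutive hexagonal layers in a close packing of unit balls. We prove that for every $H\ge2$ a packing between plates at distance $H$ has at most
\begin{equation}\label{eq:intro-slab}
\frac{H-2+d}{4\sqrt2}
\end{equation}
balls per unit area. For $H=2+(k-1)d$ this equals $k/\sqrt{12}$, which is attained by every stack of $k$ hexagonal layers. So the problem is solved for all these widths. We also show that the stacks are the only periodic packings attaining \eqref{eq:intro-slab}; see Section~\ref{sec:plates}. The case $H=2$ is Thue's theorem, and the limit $H\to\infty$ is the Kepler conjecture. For the other widths we do not determine the optimum.

Since a ball in a close packing occupies the volume $4\sqrt2$, the bound \eqref{eq:intro-slab} says that each wall wastes a layer of thickness at least $1-\sqrt{2/3}$. The same is asymptotically true for curved walls. For a fixed convex body $K$ and $\lambda\to\infty$, we show that $\lambda K$ holds at most
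\[
\frac{\vol(\lambda K)-(1-\sqrt{2/3}\,)\area(\partial(\lambda K))}{4\sqrt2}+O(\lambda^{5/3})
\]
unit balls; see Section~\ref{sec:containers}. The regular tetrahedron shows that $1-\sqrt{2/3}$ is the largest constant for which this holds for all $K$.

\medskip

Our starting point is the reflection argument that Musin \cite{Musin} used for codes on the hemisphere. We reflect the centers in the plane that bounds them. A center at distance $t<1$ from this plane is too close to its mirror image, so we leave the image out, and we have to count these centers separately. The difficulty is that they need not lie in a plane, and a buckled layer can contain more points than a flat one. We show that they still satisfy the Thue bound if each has the weight $1-t^2/2$. The main idea is that the remaining $t^2/2$ can be recovered from the Kepler bound, because a missing mirror image is a defect of the reflected packing. For small $t$ it causes missing contacts, and for large $t$ it leaves a hole.

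To measure these defects we need the Kepler bound with explicit remainder terms. We derive it in Section~\ref{sec:local} from the cell inequalities and the annulus inequality of Hales \cite{DSP}, which build on work of Marchal \cite{Marchal}. These inequalities have computer assisted proofs that were formally verified in \cite{Flyspeck}, and we use them as stated there. The cell inequalities assume that the packing is saturated, whereas saturating our packing could fill the holes that we want to count. We therefore first remove this assumption. Section~\ref{sec:reflection} contains the estimates at the wall.

\section{Local bounds for sphere packings}\label{sec:local}

A \emph{packing} is a set $V\subseteq\R^3$ whose points have mutual distances at least $2$. It is \emph{saturated} if no point can be added to it. We write $B(x,r)$ for the open ball with center $x$ and radius $r$. Let
\[
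\ell(r)=\max\Big\{0,\frac{2.52-r}{0.52}\Big\},\qquad \ell(x,y)=\ell(\|x-y\|),\qquad \ell(x,V)=\sum_{y\in V\setminus\{x\}}\ell(x,y).
\]
The \emph{defect} of $v\in V$ is $D_V(v)=12-\ell(v,V)$.

\subsection{Cells}

We describe the cells of Marchal \cite{Marchal} in a way that does not require saturation. We call a nonempty subset of a packing $V$ \emph{small} if it is contained in a closed ball of radius less than $\sqrt2$. A small set with two elements is an \emph{edge}.

\begin{lemma}\label{lem:small}
Let $S\subseteq V$ be small, and let $c_S$ be the center of the smallest closed ball containing $S$. Then $S$ is affinely independent, $S$ lies on the boundary of this ball, $c_S$ lies in the relative interior of $\conv S$, and the ball contains no other point of $V$.
\end{lemma}
\begin{proof}
Assume $c_S=0$. By Carath\'eodory's theorem, $0$ is a convex combination with positive coefficients of an affinely independent set $S_0\subseteq S$ of boundary points of the ball. Since the radius is less than $\sqrt2$, distinct points of $V$ in the ball have negative inner product. A point of $V\setminus S_0$ in the ball would thus have negative inner product with $0$. So there is no such point, and in particular $S=S_0$.
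\end{proof}

A point $\xi\in\R^3$ is \emph{exposed} for $S$ if $\|\xi-v\|=\sqrt2=\dist(\xi,V)$ for all $v\in S$. The \emph{cells} with vertex set $S$, for a small set $S$ with at least two elements, are defined as follows.
\begin{itemize}
\item If $|S|=4$, there is one cell, namely $\conv S$.
\item If $|S|=3$, there is one cell $\conv(S\cup\{\xi\})$ for each exposed point $\xi$.
\item If $|S|=2$, there is one cell, namely the union of the triangles $\conv(S\cup\{\xi\})$ over all exposed points $\xi$. It may be empty.
\end{itemize}
We write $\sol(C,v)$ for the solid angle of a cell $C$ at a vertex $v$, and $\dih(C,e)$ for its dihedral angle along an edge $e$. For a cell with two vertices the dihedral angle is the total angle of the arcs formed by the exposed points.

Let $T_v$ be the intersection of the Voronoi cell of $v$ with the closed ball of radius $\sqrt2$ around $v$. Let $\Sigma_v$ be the set of exposed points for $\{v\}$, which is the spherical part of the boundary of $T_v$.

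\begin{lemma}\label{lem:partition}
Up to null sets, each cell $C$ is partitioned by the sets $C\cap T_v$, where $v$ ranges over its vertices, and each $T_v$ is partitioned by the cone from $v$ over $\Sigma_v$ and the sets $C\cap T_v$, where $C$ ranges over the cells with vertex $v$. The dihedral angles along an edge sum to $2\pi$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:small}, the convex body $T_v$ has one flat face for each edge $e\ni v$, and $c_e$ lies in the relative interior of this face. The boundary of the face consists of the exposed points for $e$ and of one segment for each small triple $S\supset e$. This segment contains $c_S$ in its relative interior. Its endpoints are precisely the exposed points $\xi$ for $S$ and the points $c_{S'}$ for small quadruples $S'\supset S$.

We take cones successively from $c_S$, $c_e$, and $v$. This divides $T_v$ into the cone over $\Sigma_v$, halves of cells with two vertices, and tetrahedra $\conv\{v,c_e,c_S,\xi\}$ and $\conv\{v,c_e,c_S,c_{S'}\}$. Each center lies in the relative interior of its simplex, so when $v$ varies these tetrahedra form subdivisions of the cells with three and four vertices. The dihedral angles along $e$ are the angles at $c_e$ in the subdivision of the face.
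\end{proof}

For a saturated packing our cells are the $k$-cells of \cite[Definition 6.51]{DSP} with $k\ge2$, except that we have merged the $2$-cells along the same edge. All quantities below are additive under this merging.

\subsection{The inequalities of Hales}

With $\omega=3\arccos(1/3)-\pi$ we set
\[
m_1=\frac{2\sqrt2\,\omega}{4\pi-20\omega},\qquad m_2=\frac{\sqrt2\,(6\omega-\pi)}{6(4\pi-20\omega)},
\]
and
\[
\mu=8m_2=0.20331\ldots,\qquad \kappa=\frac{\sqrt2}{3}-\frac{m_1}{\pi}=0.14924\ldots.
\]
Then $8m_1=4\sqrt2+12\mu$. For a cell $C$ define
\[
\gamma(C)=\vol(C)-\frac{2m_1}{\pi}\sum_{v}\sol(C,v)+\frac{8m_2}{\pi}\sum_{e}\dih(C,e)\,\ell(|e|),
\]
where the sums run over the vertices and edges of $C$, and $|e|$ is the length of $e$.

We divide $\gamma(C)$ among the edges of $C$. An edge $e$ is \emph{critical} if $|e|/2\in[h_-,h_+]$, where $h_-\approx1.23175$ and $h_+=1.3254$ are the constants from \cite[Definitions 6.70 and 6.88]{DSP}. If $C$ has no critical edge, then $\gamma(C,e)$ is $\gamma(C)$ divided by the number of edges of $C$. If $C$ has $n\ge1$ critical edges, then $\gamma(C,e)=\gamma(C)/n+\beta(C,e)$ for critical $e$, and $\gamma(C,e)=0$ for the other edges. Here $\beta(C,e)=0$, unless $C$ has exactly two critical edges $e,\tilde e$ and these are disjoint, in which case
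\[
\beta(C,e)=0.005\,\frac{(|\tilde e|/2-1.26)^2-(|e|/2-1.26)^2}{(h_+-1.26)^2}.
\]
The numbers $\gamma(C,e)$ are bounded, are invariant under isometries, and sum to $\gamma(C)$. We set
\[
\Gamma_V(e)=\sum_{C}\gamma(C,e),
\]
where the sum runs over the cells of $V$ with edge $e$.

The first part of the following theorem combines Lemma 6.92 and Theorem 6.93 of \cite{DSP}. The second part is the local annulus inequality; see \cite[Lemma 6.95]{DSP} and \cite[Section 4.2]{Flyspeck}.

\begin{theorem}[Hales]\label{thm:Hales}
Let $V$ be a packing.
\begin{itemize}
\item[(i)] If $V$ is saturated, then $\Gamma_V(e)\ge0$ for every edge $e$.
\item[(ii)] For every $v\in V$ we have $D_V(v)\ge0$.
\end{itemize}
\end{theorem}

\subsection{The Kepler bound with remainder terms}

\begin{lemma}\label{lem:unsaturated}
The inequality $\Gamma_V(e)\ge0$ holds for every edge $e$ of every packing $V$.
\end{lemma}
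\begin{proof}
We construct a saturated packing with the same cells along $e$. Assume $e=\{u,-u\}$, so that $1\le\|u\|<\sqrt2$. The points at distance $\sqrt2$ from $u$ and $-u$ form a circle $O$ of radius at most $1$ around the origin. Let
\[
Z=\{z\in\R^3:\dist(z,O)<\sqrt2\}.
\]
If $S=e\cup\{y\}$ is a small triple, then $y\in Z$. Indeed, on the plane of $O$ the function $p\mapsto\|p-y\|^2-\|p-u\|^2$ is affine and not constant, and it vanishes at the point $c_S$ inside $O$, so it is negative somewhere on $O$. Whether a point of $O$ is exposed also depends only on $V\cap Z$. Hence $V\cap Z$ determines the cells with edge $e$.

Let $V_0=e\cup(V\cap Z)$. Among the sets $W\subseteq\overline Z\setminus V_0$ for which $V_0\cup W$ is a packing, choose one of maximum cardinality. Each $w\in W$ satisfies $\|w\|^2\ge4-\|u\|^2>2$ by the parallelogram law. Each other point $y\in V_0\cup W$ satisfies $\|y\|^2\le(1+\sqrt2)^2<6$, so
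\[
2\,w\cdot y\le\|w\|^2+\|y\|^2-4<2\|w\|^2.
\]
This means that moving $w$ radially away from the origin increases its distance to all other points. We can therefore move the points of $W\cap Z$, one after the other, to the boundary of $Z$, and assume $W\cap Z=\emptyset$.

Now extend $V_0\cup W$ to a saturated packing $V^*$. Since $|W|$ is maximum, no new point lies in $Z$. Thus $V^*\cap Z=V\cap Z$, and $\Gamma_V(e)=\Gamma_{V^*}(e)\ge0$.
\end{proof}

Let $U_V=\{z:\dist(z,V)>\sqrt2\}$. Up to a set of area zero, its boundary is the union of the sets $\Sigma_v$. We measure the holes of $V$ by
\[
\nu_V(Y)=\vol(Y\cap U_V)+\kappa\area(Y\cap\partial U_V).
\]
We write $\delta_v$ for the Dirac measure at $v$.

\begin{proposition}\label{prop:remainder}
For every packing $V$ there are signed measures $\rho_{V,v}$, $v\in V$, such that the following inequality between measures on $\R^3$ holds:
\begin{equation}\label{eq:remainder}
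\vol\;\ge\;\sum_{v\in V}\big(4\sqrt2+\mu D_V(v)\big)\delta_v+\nu_V+\sum_{v\in V}\rho_{V,v}.
\end{equation}
The measure $\rho_{V,v}$ has total mass zero, is supported in $B(v,3)$, and has total variation bounded by an absolute constant. It depends only on $v$ and $V\cap B(v,3)$, and its construction commutes with isometries.
\end{proposition}
\begin{proof}
For a vertex $v$ of a cell $C$ let
\[
\gamma_v(C)=\vol(C\cap T_v)-\frac{2m_1}{\pi}\sol(C,v)+\frac{4m_2}{\pi}\sum_{e\ni v}\dih(C,e)\,\ell(|e|)
\]
and $q_v(C)=\gamma_v(C)-\frac12\sum_{e\ni v}\gamma(C,e)$. By Lemma~\ref{lem:partition} we have $\sum_v\gamma_v(C)=\gamma(C)$, so $\sum_vq_v(C)=0$.

Put $a_v=\vol(T_v)-\kappa\area(\Sigma_v)$. The cone over $\Sigma_v$ has volume $\frac{\sqrt2}{3}\area(\Sigma_v)$ and solid angle $\frac12\area(\Sigma_v)$, and every pair with $\ell(u,v)>0$ is an edge. Summing over the cells with vertex $v$ and using Lemma~\ref{lem:partition} again, we get
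\[
\sum_C\gamma_v(C)=a_v-8m_1+\mu\,\ell(v,V)=a_v-4\sqrt2-\mu D_V(v).
\]
By Lemma~\ref{lem:unsaturated} it follows that
\begin{equation}\label{eq:vertex}
a_v-\sum_Cq_v(C)=4\sqrt2+\mu D_V(v)+\frac12\sum_{e\ni v}\Gamma_V(e)\ge4\sqrt2+\mu D_V(v).
\end{equation}
Let $u_C$ be the uniform probability measure on the vertices of $C$, and define
\[
\rho_{V,v}=\vol|_{T_v}-\kappa\area|_{\Sigma_v}-a_v\delta_v+\sum_Cq_v(C)(\delta_v-u_C).
\]
This measure has the listed properties, because $T_v$ and the cells with vertex $v$ are determined by the points of $V$ within distance $2\sqrt2$ of $v$. In the sum over $v$ the terms with $u_C$ cancel, so
\[
\vol-\nu_V-\sum_v\rho_{V,v}=\sum_v\Big(a_v-\sum_Cq_v(C)\Big)\delta_v,
\]
and \eqref{eq:remainder} follows from \eqref{eq:vertex}.
\end{proof}

If $V$ is invariant under a lattice of rank three with fundamental domain $\Phi$, then $\sum_v\rho_{V,v}$ gives mass zero to $\Phi$. In this case we obtain
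\begin{equation}\label{eq:periodic}
\vol(\Phi)\ge4\sqrt2\,|V\cap\Phi|+\mu\sum_{v\in V\cap\Phi}D_V(v)+\nu_V(\Phi).
\end{equation}

\section{The reflection procedure}\label{sec:reflection}

We write $t(x)$ for the third coordinate of $x$, and $x'$ for the mirror image of $x$ in the plane $\Pi=\{t=0\}$. Given a packing in the half-space $\{t\ge0\}$, we obtain a larger packing by adding the mirror images of all points with $t\ge1$. In this section we first bound the number of remaining points, counted with the weight $1-t^2/2$. We then show that each of them contributes at least $4\sqrt2\cdot t^2/2$ to the remainder terms in Proposition~\ref{prop:remainder}.

\subsection{Points close to the wall}

The proof of the next lemma follows the classical argument for packings of discs of similar sizes; see \cite{FT,Blind}.

\begin{lemma}\label{lem:planar}
Let $A\subseteq\R^2\times[0,1]$ be a packing whose projection to $\Pi$ lies in a disc of radius $a$. Then
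\[
\sum_{x\in A}\Big(1-\frac{t(x)^2}{2}\Big)\le\frac{\pi a^2}{\sqrt{12}}+O(a+1),
\]
where the implied constant is absolute.
\end{lemma}
\begin{proof}
Let $Q$ be a square of side $2a+2$ concentric with the disc. We add to $A$ the points of a hexagonal lattice in $\Pi$, with minimal distance $2$, that lie in $Q$ at distance at least $1$ from $\partial Q$ and at least $2$ from the disc. These are $(\area Q-\pi a^2)/\sqrt{12}-O(a+1)$ points of weight $1$. So it suffices to show that the total weight of the enlarged packing is at most $\area Q/\sqrt{12}$.

Around the projection of a point of height $t$ we draw the disc of radius $r(t)=\sqrt{4-t^2}-1\le1$. Two points with heights $t_1\le t_2$ have horizontal distance at least $\sqrt{4-t_2^2}\ge r(t_1)+r(t_2)$, so these discs do not overlap. Their power diagram divides $Q$ into convex polygons, each containing one of the discs, and by Euler's formula the polygons have at most six sides on average. An $n$-gon containing a disc of radius $r$ has area at least $r^2b_n$, where $b_n=n\tan(\pi/n)$. It thus remains to prove, for $r=r(t)$ and $n\ge3$, that
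\begin{equation}\label{eq:polygon}
r^2b_n\ge\sqrt{12}\Big(1-\frac{t^2}2\Big)+\frac{6-n}{10}.
\end{equation}

We have $1-t^2/2=r^2-(1-r)^2/2$. The sequence $b_n$ is convex, with $b_6=\sqrt{12}$, $b_6-b_7<1/10$, and $b_5-b_6>1/6$. For $n\ge6$ this gives $b_n\ge\sqrt{12}-(n-6)/10$, and \eqref{eq:polygon} follows because $r\le1$. For $n=6-j$ with $j\in\{1,2,3\}$ it gives
\[
r^2b_n-\sqrt{12}\Big(1-\frac{t^2}2\Big)\ge\frac{jr^2}{6}+\sqrt3(1-r)^2\ge j\Big(\frac{r^2}6+\frac{(1-r)^2}2\Big)\ge\frac j8.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:seven}
If $A\subseteq\R^2\times[0,1]$ is a packing and $x\in A$, then $\ell(x,A)\le7$.
\end{lemma}
\begin{proof}
Let $y_1,\ldots,y_n$ be the other points of $A$ at distances $r_i=\|y_i-x\|<2.52$, in the cyclic order of their projections around the projection of $x$. Suppose $\ell(x,A)>7$. Then $n\ge8$ and $\sum_i(r_i-2)<0.52(n-7)$.

Let $\theta_i$ be the angle between the projections of $y_i-x$ and $y_{i+1}-x$, and let $M_i=\max\{r_i,r_{i+1}\}$. Horizontal distances in $A$ are at least $\sqrt3$, so
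\[
\cos\theta_i\le\max\Big\{\frac{p^2+q^2-3}{2pq}:p,q\in[\sqrt3,M_i]\Big\}.
\]
The function on the right is convex in each variable. Its values at the corners are $1/2$, $M_i/\sqrt{12}$, and $1-3/(2M_i^2)$, and for $2\le M_i\le2.52$ the last one is the largest. Hence $\theta_i\ge\sqrt3/M_i$. Since $M_i\le r_i+r_{i+1}-2$, we have $\sum_iM_i<2n+1.04(n-7)$, and the Cauchy--Schwarz inequality gives
\[
2\pi\ge\sum_i\theta_i>\frac{\sqrt3\,n^2}{3.04\,n-7.28}.
\]
The right hand side exceeds $6.5$ for $n=8$ and is increasing for $n\ge8$, which is a contradiction.
\end{proof}

\subsection{Missing contacts}

For $t\ge0$ we define
\[
f(t)=\frac{5\tau}{0.52-\tau},\qquad\text{where}\quad\tau=\min\{\sqrt{1+t}-1,\,0.26\}.
\]
In the next lemma the set $E$ is the environment of the layer $A$. For a single wall it will be symmetric in $\Pi$, but for two nearby walls we need the general case.

\begin{lemma}\label{lem:contacts}
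Let $A\subseteq\R^2\times[0,1)$ and $E\subseteq\R^3$ be such that $A$ is disjoint from $E\cup E'$, and both $A\cup E$ and $A\cup E'$ are packings. Assume that the points of $E$ with $|t|<1$ all lie in the same open half-space bounded by $\Pi$. Then every $x\in A$ satisfies
\[
\Delta(x):=\frac{D_{A\cup E}(x)+D_{A\cup E'}(x)}2+\frac12\sum_{y\in E}\big|\ell(x,y)-\ell(x,y')\big|\ge f(t(x)).
\]
\end{lemma}
\begin{proof}
Let $t=t(x)$ and $\eta=\ell(2\sqrt{1+t})=1-\tau/0.26$. We first claim that
\begin{equation}\label{eq:ratio}
\ell\big(\sqrt{r^2+4t}\big)\le\eta\,\ell(r)\qquad\text{for }r\ge2.
\end{equation}
We may assume that the left hand side is positive. Let $h(r)=\sqrt{r^2+4t}-r=4t/(\sqrt{r^2+4t}+r)$. Then $h(r)\ge(2/r)h(2)\ge\ell(r)h(2)$. Dividing by $0.52$ gives $\ell(r)-\ell(\sqrt{r^2+4t})\ge(1-\eta)\ell(r)$, which is the claim.

For $y\in E$ let $\ell^+(y)$ and $\ell^-(y)$ be the larger and the smaller of $\ell(x,y)$ and $\ell(x,y')$. By the definition of the defect,
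\[
\Delta(x)=12-\ell(x,A)-\sum_{y\in E}\ell^-(y).
\]
Let $E_0=\{y\in E:|t(y)|<1\}$ and $m=\sum_{y\in E\setminus E_0}\ell^-(y)$. After exchanging $E$ and $E'$ if necessary, $E_0$ lies above $\Pi$, and Lemma~\ref{lem:seven} applied to $A\cup E_0$ shows
\begin{equation}\label{eq:first}
\Delta(x)\ge5-m.
\end{equation}
For $y\in E\setminus E_0$ the squared distances from $x$ to $y$ and to $y'$ are at least $4$ and differ by $4t|t(y)|\ge4t$. So $\ell^-(y)\le\eta\,\ell^+(y)$ by \eqref{eq:ratio}. Defects are nonnegative, hence
\begin{equation}\label{eq:second}
2\eta\,\Delta(x)\ge\eta\sum_{y\in E\setminus E_0}\big(\ell^+(y)-\ell^-(y)\big)\ge(1-\eta)m.
\end{equation}
Adding $1-\eta$ times \eqref{eq:first} to \eqref{eq:second} gives $\Delta(x)\ge5(1-\eta)/(1+\eta)=f(t)$.
\end{proof}

\subsection{Holes}

For $t$ close to $1$ the missing contacts are not enough, and we also use the hole at the position of the missing mirror image.

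\begin{lemma}\label{lem:hole}
Let $P$ be a packing, and let $x\in P$ be a point of height $t\in(0,1)$ such that $(P\setminus\{x\})\cup\{x'\}$ is also a packing. Then
\[
\mu f(t)+\nu_P(B(x',1))>2\sqrt2\,t^2.
\]
\end{lemma}
\begin{proof}
First let $t\le1.26^2-1=0.5876$. Then $t=\tau(2+\tau)$ with $0<\tau\le0.26$, and
\[
\frac{2\sqrt2\,t^2}{\mu f(t)}=\frac{2\sqrt2}{5\mu}\,\tau(0.52-\tau)(2+\tau)^2\le\frac{2\sqrt2}{5\mu}\,0.26^2\cdot2.26^2<0.97.
\]

Now let $t>0.5876$, so that $\mu f(t)=5\mu>1.016$. Consider the radial vector field $F$ pointing away from $x'$ whose length at distance $r$ is $4r/3$ for $r\le3/4$, is $4(1-r)$ for $3/4\le r\le1$, and is zero for $r\ge1$. We have $\|F\|\le1$ and $\dv F\ge-4$, and on $B(x',3/4)$ we have $\dv F=4$. Since $4\kappa<1$, the divergence theorem gives
\begin{equation}\label{eq:divergence}
\nu_P(B(x',1))\ge\int_{U_P\cap B(x',1)}(1+\kappa\dv F)\ge(1+4\kappa)\vol\big(U_P\cap B(x',3/4)\big).
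\end{equation}

Let $\Lambda(r)$ be the volume of the intersection of two balls with radii $3/4$ and $\sqrt2$ whose centers have distance $r$. With $r_\pm=\sqrt2\pm3/4$ we have
\[
\Lambda(r)=\frac{\pi(r_+-r)^2(r^2+2r_+r-3r_-^2)}{12r}\qquad\text{for }r_-\le r\le r_+,
\]
which gives $\Lambda(1.16)<1.15$ and $\Lambda(2)<0.0401$. The function $\Lambda$ is nonincreasing. It is convex for $r\ge1.2$, because $-\Lambda'(r)$ is the area of the disc bounded by the intersection of the two spheres, and this area decreases for $r^2\ge2-9/16$. As $\Lambda(2.52)=0$, we get $\Lambda(r)\le\Lambda(2)\ell(r)$ for $r\ge2$. Theorem~\ref{thm:Hales}(ii), applied at $x'$ in $(P\setminus\{x\})\cup\{x'\}$, now shows
\[
\vol\big(U_P\cap B(x',3/4)\big)\ge\frac{9\pi}{16}-\sum_{y\in P}\Lambda(\|y-x'\|)\ge\frac{9\pi}{16}-12\Lambda(2)-\Lambda(2t).
\]
Together with \eqref{eq:divergence} this yields
\[
\mu f(t)+\nu_P(B(x',1))\ge\psi(t):=1.016+1.596\,\big(1.285-\Lambda(2t)\big).
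\]
For $0.58\le t\le0.6$ we have $\psi(t)>1.2>2\sqrt2\,t^2$. Moreover $\psi(1)>3>2\sqrt2$. Since $\psi(t)-2\sqrt2\,t^2$ is concave on $[0.6,1]$, it is positive there as well.
\end{proof}

\section{Applications}

\subsection{Packings between two plates}\label{sec:plates}

The centers of unit balls between plates at distance $H$ form a packing $X\subseteq\R^2\times[0,w]$, where $w=H-2$. Its \emph{density} is
\[
\limsup_{a\to\infty}\frac{|X\cap([-a,a]^2\times\R)|}{4a^2}.
\]
We call $X$ \emph{periodic} if it is invariant under a lattice of horizontal translations of rank two. A \emph{stack of $k$ hexagonal layers} is a packing that consists of congruent copies of the hexagonal lattice with minimal distance $2$ at the heights $0,d,\ldots,(k-1)d$, where $d=\sqrt{8/3}$. Each layer then lies over one of the two classes of deep holes of the previous one, and the density is $k/\sqrt{12}$.

\begin{theorem}\label{thm:plates}
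For every $w\ge0$, every packing in $\R^2\times[0,w]$ has density at most
\[
\frac{w}{4\sqrt2}+\frac1{\sqrt{12}}=\frac{1+w/d}{\sqrt{12}}.
\]
A periodic packing attains this bound if and only if $w=(k-1)d$ for an integer $k\ge1$ and the packing is a stack of $k$ hexagonal layers.
\end{theorem}
\begin{proof}
The part of a packing over $[-a,a]^2$ can be repeated with period $2a+2$, so it suffices to consider a periodic packing $X$. Let $L$ be a period lattice, let $\alpha$ be its covolume, and let $N=|X/L|$.

If $w<1$, then the projections of the points have distances at least $\sqrt{4-w^2}$. By Thue's theorem, $\sqrt{12}\,N/\alpha\le1/(1-w^2/4)\le1+w^2/3\le1+w/d$, where the last inequality is strict unless $w=0$. From now on we assume $w\ge1$.

\smallskip
\emph{The reflected packings.} Consider the images of $X$ under the group generated by the reflections in the planes $\Pi_j=\{t=jw\}$, $j\in\Z$. Folding $\R^3$ back onto the slab does not increase distances, so images of distinct points of $X$ have distance at least $2$. The images of one point of height $t$ lie on a vertical line, with gaps that are alternately $2t$ and $2(w-t)$. We call the point
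\[
\begin{array}{ll}
\text{\emph{low} if } t<1\le w-t,&\qquad\text{\emph{free} if } t\ge1\text{ and }w-t\ge1,\\[2pt]
\text{\emph{high} if } w-t<1\le t,&\qquad\text{\emph{tight} if } t<1\text{ and }w-t<1.
\end{array}
\]

Let $F$ be the set of all images of free points. For $\varepsilon\in\{0,1\}$ let $M^\varepsilon$ be the set of images of tight points that lie between $\Pi_j$ and $\Pi_{j+1}$ for some $j\equiv\varepsilon\pmod 2$. Let $A_j$ be the set of images of low and high points with height in $[jw,jw+1)$. These come from the low points if $j$ is even, and from the high points if $j$ is odd. For $x\in A_j$ we now write $x'$ for its mirror image in $\Pi_j$, and $t_x$ for its distance to $\Pi_j$.

If we add to $F\cup M^\varepsilon$ one point from each pair $\{x,x'\}$ with $x\in\bigcup_jA_j$, then we get a packing, no matter how we choose. In particular, the sets
\[
P^\varepsilon=F\cup M^\varepsilon\cup\bigcup_{i\in\Z}A_i\qquad\text{and}\qquad Q_j^\varepsilon=F\cup M^\varepsilon\cup\bigcup_{i\le j}A_i\cup\bigcup_{i>j}A_i'
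\]
are packings. Let $E_j^\varepsilon=Q_j^\varepsilon\setminus A_j$. The reflection in $\Pi_j$ exchanges $E_j^0$ and $E_j^1$. The points of $E_j^0$ at distance less than $1$ from $\Pi_j$ belong to $M^0$, and they lie strictly on one side of $\Pi_j$. So Lemma~\ref{lem:contacts} applies to $A_j$ and $E_j^0$, and it defines numbers $\Delta(x)\ge f(t_x)$ for $x\in A_j$.

\smallskip
\emph{The defects.} A point $v\in P^\varepsilon$ with height in $[jw,(j+1)w)$ also belongs to $Q_j^\varepsilon$, and
\begin{equation}\label{eq:compare}
D_{P^\varepsilon}(v)=D_{Q_j^\varepsilon}(v)+\sum_{i>j}\sum_{x\in A_i}\big(\ell(x',v)-\ell(x,v)\big).
\end{equation}
All terms on the right are nonnegative. The packing $P^\varepsilon$ is invariant under the lattice $L\times2w\Z$. We sum \eqref{eq:compare} over $v$ modulo this lattice, omit $D_{Q_j^\varepsilon}(v)$ unless $v\in A_j$, and collect the other terms according to $x$. Below $\Pi_i$ the sets $P^\varepsilon$ and $E_i^\varepsilon$ coincide, so a point $x\in A_i$ receives
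\[
D_{Q_i^\varepsilon}(x)+\sum_{\substack{v\in E_i^\varepsilon\\ v\text{ below }\Pi_i}}\big|\ell(x',v)-\ell(x,v)\big|.
\]
The mean of this expression over $\varepsilon\in\{0,1\}$ is $\Delta(x)$. Hence, with $\Phi$ a fundamental domain of $L\times2w\Z$ and $A=(A_0\cup A_1)/L$,
\[
\frac12\sum_{\varepsilon}\sum_{v\in P^\varepsilon\cap\Phi}D_{P^\varepsilon}(v)\ge\sum_{x\in A}f(t_x).
\]

\smallskip
\emph{The bound.} The balls $B(x',1)$, $x\in\bigcup_jA_j$, are disjoint, and Lemma~\ref{lem:hole} applies to $P^\varepsilon$ and $x$ whenever $t_x>0$. If $N_0$ is the number of tight points modulo $L$, then $|P^\varepsilon\cap\Phi|=2N-|A|-N_0$. Taking the mean of \eqref{eq:periodic} for $P^0$ and $P^1$, we get
\[
2w\alpha\ge4\sqrt2\,(2N-|A|-N_0)+2\sqrt2\sum_{x\in A}t_x^2,
\]
or equivalently
\begin{equation}\label{eq:count}
2N\le\frac{2w\alpha}{4\sqrt2}+\sum_{x\in A}\Big(1-\frac{t_x^2}2\Big)+N_0.
\end{equation}
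This inequality is strict if $t_x>0$ for some $x\in A$. For a tight point of height $t$ we have $1<(1-t^2/2)+(1-(w-t)^2/2)$. So the last two terms in \eqref{eq:count} sum to at most
\begin{equation}\label{eq:twosums}
\sum_{\substack{x\in X/L\\ t(x)<1}}\Big(1-\frac{t(x)^2}2\Big)+\sum_{\substack{x\in X/L\\ w-t(x)<1}}\Big(1-\frac{(w-t(x))^2}2\Big),
\end{equation}
with strict inequality if $N_0>0$. By Lemma~\ref{lem:planar} with $a\to\infty$, each sum in \eqref{eq:twosums} is at most $\alpha/\sqrt{12}$. This proves the bound.

\smallskip
\emph{The case of equality.} Stacks attain the bound when $w=(k-1)d$. For the converse we use induction on $\lfloor w\rfloor$, and the fact that the hexagonal lattice is the only periodic packing of density $1/\sqrt{12}$ in the plane \cite{FT}. If $w<1$, then equality forces $w=0$, and $X$ is one hexagonal layer.

If $w\ge1$, then equality implies that there are no tight points, that all low points have height $0$, and that these points have density $1/\sqrt{12}$. So they form a hexagonal layer. Its covering radius in the plane is $2/\sqrt3$, hence all other points of $X$ have height at least $\sqrt{4-4/3}=d$. These other points have density $(w/d)/\sqrt{12}>0$. Thus $w\ge d$, and they attain the bound in the slab $\R^2\times[d,w]$. By induction they form a stack whose last layer has height $w$, and therefore so does $X$.
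\end{proof}

\subsection{Packings in convex containers}\label{sec:containers}

For a curved wall we apply the reflection procedure locally, to supporting planes. The measures $\rho_{X,x}$ from Proposition~\ref{prop:remainder} allow us to add up the resulting inequalities, because they do not depend on the plane.

\begin{lemma}\label{lem:halfspace}
Let $X$ be a finite packing in a closed half-space $\Hcal$, and let $\Hcal^+$ be the set of points within distance $d/2$ of $\Hcal$. Let $s\ge1$, $c\in\R^3$, and $\varphi(z)=\max\{0,1-\|z-c\|/s\}$. Then
\[
4\sqrt2\sum_{x\in X}\varphi(x)+\sum_{x\in X}\int\varphi\,\mathrm{d}\rho_{X,x}\le\int_{\Hcal^+}\varphi+O(s),
\]
where the implied constant is absolute. The error term can be omitted if $\dist(c,\partial\Hcal)>s+3$.
\end{lemma}
\begin{proof}
Suppose $\dist(c,\partial\Hcal)>s+3$. If $c\in\Hcal$, the claim follows from \eqref{eq:remainder}, and if $c\notin\Hcal$, the left hand side is zero.

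In general we may assume $\Hcal=\{t\ge0\}$. Let $A=\{x\in X:t(x)<1\}$, let $E=(X\setminus A)\cup(X\setminus A)'$, and let $P=A\cup E$. Let $\tilde\varphi$ be the function that is symmetric in $\Pi$ and agrees with $\varphi$ on $\Hcal$. It has Lipschitz constant at most $1/s$. Integrating it against \eqref{eq:remainder} for the packing $P$ gives
\begin{equation}\label{eq:weighted}
2\int_{\Hcal}\varphi\ge8\sqrt2\sum_{x\in X}\varphi(x)-4\sqrt2\sum_{x\in A}\varphi(x)+S_1+S_2,
\end{equation}
where
\[
S_1=\mu\sum_{v\in P}\tilde\varphi(v)D_P(v)+\int\tilde\varphi\,\mathrm{d}\nu_P\qquad\text{and}\qquad S_2=\sum_{v\in P}\int\tilde\varphi\,\mathrm{d}\rho_{P,v}.
\]
Only $O(s^2)$ points of $P$ with $|t|\le4$ lie within distance $3$ of the support of $\tilde\varphi$. So we can afford an error $O(1/s)$ for each of them.

If $x\in X$ has height greater than $4$, then the terms of $S_2$ for $x$ and for $x'$ both equal $\int\varphi\,\mathrm{d}\rho_{X,x}$. Each single integral is $O(1/s)$, because the measures have total mass zero. Therefore
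\[
S_2=2\sum_{x\in X}\int\varphi\,\mathrm{d}\rho_{X,x}+O(s).
\]

For $y\in E$ below $\Pi$, the symmetry of $E$ gives
\[
D_P(y)\ge D_P(y)-D_P(y')=\sum_{x\in A}\big|\ell(x,y)-\ell(x,y')\big|.
\]
We have $\tilde\varphi\ge\varphi(x)-3/s$ at every $y$ for which the term of $x$ is nonzero, and also on $B(x',1)$. These balls are disjoint. With Lemmas~\ref{lem:contacts} and~\ref{lem:hole} we obtain
\begin{align*}
S_1&\ge\sum_{x\in A}\max\{0,\varphi(x)-3/s\}\big(\mu\Delta(x)+\nu_P(B(x',1))\big)\\
&\ge2\sqrt2\sum_{x\in A}\varphi(x)t(x)^2-O(s).
\end{align*}

Finally, $\varphi(x)$ differs by at most $1/s$ from the value of $\varphi$ at the projection of $x\in A$ to $\Pi$. The sets $\Pi\cap\{\varphi>u\}$ with $0<u<1$ are empty or discs of radius at most $s$. Applying Lemma~\ref{lem:planar} to each of them and integrating over $u$, we get
\[
4\sqrt2\sum_{x\in A}\varphi(x)\Big(1-\frac{t(x)^2}2\Big)\le d\int_\Pi\varphi+O(s)=2\int_{\Hcal^+\setminus\Hcal}\varphi+O(s).
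\]
The lemma follows by substituting these three estimates in \eqref{eq:weighted}.
\end{proof}

\begin{theorem}\label{thm:containers}
Let $K\subseteq\R^3$ be a compact convex set with nonempty interior. As $\lambda\to\infty$, the number of unit balls that can be packed into $\lambda K$ is at most
\[
\frac{\vol(K)}{4\sqrt2}\,\lambda^3-\frac{1-\sqrt{2/3}}{4\sqrt2}\,\area(\partial K)\,\lambda^2+O(\lambda^{5/3}),
\]
where the implied constant depends on $K$. If $K$ is a regular tetrahedron, then $1-\sqrt{2/3}$ cannot be replaced by a larger number.
\end{theorem}
\begin{proof}
Assume that $0$ is an interior point of $K$, and let $g(z)=\inf\{r>0:z\in rK\}$. The gradient $\xi(c)=\nabla g(c)$ exists for almost every $c$. It is constant along rays from the origin, its norm is bounded above and away from zero, and $\xi(c)\cdot z\le g(z)$ for all $z$, with equality for $z=c$. So the set $X$ of centers lies in each half-space
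\[
\Hcal_c=\{z:\xi(c)\cdot z\le\lambda-\|\xi(c)\|\}.
\]
With $b=1-d/2=1-\sqrt{2/3}$ we have $\Hcal_c^+=\{z:\xi(c)\cdot z\le\lambda-b\|\xi(c)\|\}$.

Let $s=\lambda^{1/3}$, $\varphi_c(z)=\max\{0,1-\|z-c\|/s\}$, and $I=\int\varphi_0=\pi s^3/3$. We apply Lemma~\ref{lem:halfspace} to $\Hcal_c$ and $\varphi_c$, and integrate over $c\in\R^3$. Since $\int\varphi_c(z)\,\mathrm{d}c=I$ for all $z$, the terms with $\rho_{X,x}$ vanish. The error term occurs only when $|g(c)-\lambda|=O(s)$, which defines a set of volume $O(\lambda^2s)$. Substituting $z=c+y$, we get
\begin{equation}\label{eq:integrated}
4\sqrt2\,|X|\le\frac1I\int\varphi_0(y)\vol(K_y)\,\mathrm{d}y+O(\lambda^2/s),
\end{equation}
where $K_y=\{c:g(c)\le\lambda-b\|\xi(c)\|-\xi(c)\cdot y\}$.

In the coordinates $c=rp$ with $r>0$ and $p\in\partial K$, the volume element is $r^2\,\mathrm{d}r\,\mathrm{d}p/\|\xi(p)\|$, where $\mathrm{d}p$ is the area element of $\partial K$. For $\|y\|\le s$ and large $\lambda$ this gives
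\begin{align*}
\vol(K_y)&=\int_{\partial K}\frac{\big(\lambda-b\|\xi(p)\|-\xi(p)\cdot y\big)^3}{3\|\xi(p)\|}\,\mathrm{d}p\\
&=\lambda^3\vol(K)-b\lambda^2\area(\partial K)+O(\lambda s^2).
\end{align*}
Here we used that the outer unit normal $\xi/\|\xi\|$ has integral zero over $\partial K$. Since $\lambda s^2=\lambda^2/s=\lambda^{5/3}$, the bound follows from \eqref{eq:integrated}.

A regular tetrahedron $T$ with edge length $2k$ contains $\binom{k+3}{3}$ points of the face-centered cubic packing, and
\[
4\sqrt2\binom{k+3}3=\vol(T)+\sqrt{2/3}\,\area(\partial T)+O(k).
\]
The unit balls around these points lie in the tetrahedron obtained by moving the facets of $T$ outwards by $1$. It has volume $\vol(T)+\area(\partial T)+O(k)$ and surface area $\area(\partial T)+O(k)$, which proves the last claim.
\end{proof}

\subsection{Sphere in sphere packings}

The sharp bounds in \cite{DLM} for unit spheres in a sphere of radius $R$ concern radii $R\le3$. By taking $K$ to be the unit ball in Theorem~\ref{thm:containers}, we get the following bound for large radii in dimension three.

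\begin{corollary}
As $R\to\infty$, the number of unit balls that can be packed into a ball of radius $R$ in $\R^3$ is at most
\[
\frac{\pi}{\sqrt{18}}\,R^3-\pi\Big(\frac1{\sqrt2}-\frac1{\sqrt3}\Big)R^2+O(R^{5/3}).
\]
\end{corollary}

We do not claim that the coefficient of $R^2$ is optimal for this particular container.

\end{document}
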